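\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\tOrder}{\tilde{\mathrm{O}}}
\newcommand{\trnorm}[1]{\left\|\,#1\,\right\|_{\mathrm{tr}}}

\begin{document}

\title{\bf Approximate Randomization of Quantum States by Counting Points on Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dickinson and Nayak: for $d=2^n$ and
$\epsilon\in(0,2]$, an efficiently computable sequence of at most
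$16d/\epsilon^2$ Pauli operators maps every $n$-qubit state to within
$\epsilon$ of the completely mixed state in trace norm. The original proof
combines Fourier analysis in the Pauli basis with a construction of
small-bias spaces. Ours uses neither. We take the Pauli operators from a
Denniston arc in the plane over $\GF(2^n)$, and bound the error by counting
the points of the arc on a line.
\end{abstract}

\section{Introduction}

\subsection{Encryption of quantum states}

Two parties who share a random key can hide a quantum message by applying to
it a unitary operator selected by the key. The receiver undoes the operator.
An eavesdropper sees only the average over all keys, and learns little if
this average is always nearly the completely mixed state. The question is
how short the key can be.

For an $n$-qubit message, perfect secrecy takes $2n$ bits of key, and is
achieved by a uniformly random Pauli operator~\cite{AMTW,BR}. Hayden, Leung,
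Shor, and Winter~\cite{HLSW} discovered that about half as many bits suffice
if we tolerate an error $\epsilon$, and the message is not entangled with the
eavesdropper. Their argument is probabilistic. Ambainis and Smith~\cite{AS}
gave efficient schemes by showing that Pauli operators drawn from a
\emph{small-bias space} shrink all the non-identity Fourier coefficients of
a state. Dickinson and Nayak~\cite{DN} combined this with a small-bias space
of Alon, Goldreich, H{\aa}stad, and Peralta~\cite{AGHP}, and reached
$n+2\log\frac1\epsilon+4$ bits of key with a ciphertext of $n$ qubits. We
know of no simpler proof of their theorem in the literature. Later work with
keys of similar length uses random unitary operators~\cite{Aubrun}, or
attaches a public random string to the ciphertext~\cite{TS}.

In this article, we prove the theorem by counting. The purity of the
encrypted state is a sum of non-negative terms, one for each pair of keys,
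and each term depends only on the difference of the two Pauli labels. If no
non-zero difference occurs much more often than average, we may compare this
sum term by term with the one for perfect encryption. So we need only a set
of labels that has small overlap with its translates. A classical point set
due to Denniston~\cite{Denniston} has this property: it has at most $K$
points on any line, and its overlap with a translate lies on $K$ lines.

Several of the ingredients come from earlier work. The expansion of the
purity over pairs of keys is used for random unitary operators in
Ref.~\cite[Section~3]{DN}. Temel and \v{S}kori\'c~\cite{TS} use it to avoid
the Pauli basis expansion in their scheme with public randomness. The closest
precursor of our construction is the parabola $\{(a,a^2)\}$ of Ambainis and
Smith~\cite[Section~3.3]{AS}, which gives error~$1$ in odd prime dimension;
for smaller error they compose it with a small-bias space. Sets that have
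small overlap with their translates are known as generalized, or thin, Sidon
sets. Cilleruelo, Ruzsa, and Vinuesa~\cite{CRV} build them from unions of
parabolas in odd characteristic, and Nagy~\cite{Nagy} studies single conics
in characteristic two. The arcs and Proposition~\ref{prop-lines} below are
Denniston's. Our contribution is the observation that these arcs overlap
their translates little enough to give the whole theorem directly.

\subsection{Preliminaries}

Throughout, $n\ge1$, $d=2^n$, and logarithms are to base~$2$. The trace norm
$\trnorm{M}$ is the sum of the singular values of $M$.

\begin{definition}
A quantum operation $R$ on $n$ qubits is \emph{$\epsilon$-randomizing} if
$\trnorm{R(\rho)-\id/d}\le\epsilon$ for every $n$-qubit density matrix $\rho$.
\end{definition}

Let $\X$ and $\Z$ be the single-qubit bit flip and phase flip. For a pair of
$n$-bit strings $p=(a,b)$, we write
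\[
P_p=\X^{a_1}\Z^{b_1}\otimes\cdots\otimes\X^{a_n}\Z^{b_n}
\qquad\text{and}\qquad
\rho_p=P_p\,\rho\,P_p^\dagger .
\]
Up to an irrelevant phase, $P_p$ is a tensor product of Pauli operators.
Strings are added modulo~$2$, so that $P_p^\dagger P_q=\pm P_{p+q}$. A
non-empty set $S\subseteq\{0,1\}^{2n}$ defines the operation
$R_S(\rho)=\frac1{|S|}\sum_{p\in S}\rho_p$.

We use two standard facts about an $n$-qubit density matrix $\rho$:
\begin{align}
\sum_{p\in\{0,1\}^{2n}}\rho_p&=d\,\id, \label{eqn-pad}\\
\trnorm{\rho-\id/d}^2&\le d\,\Tr\rho^2-1. \label{eqn-cs}
\end{align}
The first is perfect encryption, and the second is the Cauchy--Schwarz
inequality. Both are verified in Appendix~\ref{sec-proofs}.

The only result we quote without proof is the one that Ref.~\cite{DN} also
uses to set up field arithmetic: an irreducible polynomial of degree $n$ over
$\GF(2)$ can be found deterministically with $\tOrder(n^4)$ bit operations
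(Shoup~\cite{Shoup}). Here $\tOrder$ hides powers of $\log n$. This result
enters only in the running time.

\subsection{Statement of Results}

We prove the main theorem of Dickinson and Nayak~\cite[Theorem~1.2]{DN}.

\begin{theorem}
\label{thm-main}
Let $d=2^n$ and $\epsilon\in(0,2]$, and let $m$ be the largest power of\/ $2$
not exceeding $16d/\epsilon^2$. There are tensor products of Pauli operators
$U_1,\ldots,U_m$ such that
\[
R(\rho)=\frac1m\sum_{i=1}^m U_i\rho U_i^\dagger
\]
is $\epsilon$-randomizing. Given $n$, $m$, and $i$, a deterministic algorithm
finds the tensor factors of $U_i$ with $\tOrder(n^4)$ bit operations.
\end{theorem}

\begin{remark}
Ref.~\cite{DN} writes $m=16d/\epsilon^2$, which need not be an integer. In the
proof there, as here, $m$ is a power of $2$ bounded by this quantity. The key
is thus a uniformly random string of at most $n+2\log\frac1\epsilon+4$ bits.
Since $\log m\ge n$, the running time is also $\tOrder((\log m)^4)$.
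\end{remark}

Section~\ref{sec-construction} contains the proof, and
Section~\ref{sec-comparison} compares it with the earlier one. We do not
revisit the other results of Ref.~\cite{DN}, which concern random sequences
and lower bounds.

\section{A randomizing set from a Denniston arc}
\label{sec-construction}

We first show that a set of Pauli operators randomizes well if it has small
overlap with its translates.

\begin{proposition}
\label{prop-overlap}
Let $S\subseteq\{0,1\}^{2n}$ be non-empty, and suppose that
$|S\cap(S+w)|\le\lambda$ for all $w\ne0$. Then for every density matrix $\rho$,
\[
\trnorm{R_S(\rho)-\frac{\id}{d}}^2\;\le\;
\frac{d}{|S|}+\frac{\lambda d^2}{|S|^2}-1 .
\]
\end{proposition}

\begin{proof}
Let $f(w)=\Tr(\rho\,\rho_w)$. Then $f\ge0$ and $f(0)\le1$, and
$\sum_w f(w)=d$ by equation~\eqref{eqn-pad}. Since
$\Tr(\rho_p\,\rho_q)=f(p+q)$,
\[
|S|^2\,\Tr R_S(\rho)^2
=\sum_{p,q\in S}f(p+q)
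=\sum_w|S\cap(S+w)|\,f(w)
\le|S|+\lambda d .
\]
Now apply inequality~\eqref{eqn-cs} to $R_S(\rho)$.
\end{proof}

We therefore look for a set with about $Kd$ points and $\lambda=K^2$, where
$K$ is of order $1/\epsilon^2$.

Identify $n$-bit strings with the elements of $\F=\GF(2^n)$ through a basis
over $\GF(2)$. The Pauli labels are then the points of the plane $\F^2$.
Recall that $d+1$ lines pass through each point, and that squaring is an
additive bijection of $\F$. The map $t\mapsto t^2+t$ identifies $0$ and $1$,
so it misses some $\theta\in\F$. Define
\[
Q(a,b)=a^2+ab+\theta b^2 .
\]
This form vanishes only at the origin, because it is homogeneous and
$Q(1,0)$ and all the $Q(t,1)$ are non-zero. For points $p=(a,b)$ and
$w=(u,v)$, put $[p,w]=av+bu$. Then for $x\in\F$,
\begin{equation}
\label{eqn-line}
Q(p+xw)=Q(p)+[p,w]\,x+Q(w)\,x^2 .
\end{equation}

Let $K\le d$ be a power of $2$, and let $C\subseteq\F$ be the additive
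subgroup of the $K$ strings that are zero after their first $\log K$ bits.
The \emph{Denniston arc} is the set
\[
D=\{p\in\F^2: Q(p)\in C\}.
\]

\begin{proposition}[Denniston~\cite{Denniston}]
\label{prop-lines}
Every line that meets $D$ contains exactly $K$ of its points.
\end{proposition}

\begin{proof}
For $w\neq 0$, the map $x\mapsto Q(xw)=Q(w)x^2$ is a bijection of $\F$. So
each line through the origin contains $K-1$ non-zero points of $D$, and
$|D|-1=(d+1)(K-1)$.

Now fix any $p\in D$. By equation~\eqref{eqn-line}, $p+xw\in D$ if and only if
$[p,w]x+Q(w)x^2\in C$. These $x$ form the kernel of an additive map from $\F$
to $\F/C$, so there are at least $K$ of them. Thus each of the $d+1$ lines
through $p$ contains at least $K-1$ other points of $D$. There are only
$(d+1)(K-1)$ other points in all, so each line contains exactly $K-1$.
\end{proof}

\begin{corollary}
\label{cor-overlap}
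For every $w\ne0$, we have $|D\cap(D+w)|\le K^2$.
\end{corollary}

\begin{proof}
If $p$ and $p+w$ both lie in $D$, then equation~\eqref{eqn-line} with $x=1$
gives $[p,w]\in Q(w)+C$. This confines $p$ to $K$ parallel lines, each
containing at most $K$ points of $D$.
\end{proof}

It remains to list points of $D$ by keys.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $K=m/d$. This is a power of $2$ with $K\ge4$ and $K>8/\epsilon^2$. If
$K>d$, we use the last $2n$ bits of the key as the Pauli label, and the error
is zero by equation~\eqref{eqn-pad}. So assume that $K\le d$.

Read the key as a pair $(t,c)\in\F\times C$, and set
\begin{equation}
\label{eqn-scheme}
U_{t,c}=P_{(bt,\,b)},
\qquad\text{where}\qquad
b=\sqrt{\frac{c}{t^2+t+\theta}} .
\end{equation}
Note that $Q(bt,b)=c$. The keys with $c=0$ give the identity operator. Any
other key gives a point of $D$ from which we can recover both $c$ and $t$.
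These points therefore form a set $S\subseteq D$ of size $(K-1)d$, and
\[
R(\rho)=\frac1K\,\rho+\frac{K-1}{K}\,R_S(\rho).
\]
By Corollary~\ref{cor-overlap}, Proposition~\ref{prop-overlap} applies with
$\lambda=K^2$, and gives
\[
\trnorm{R_S(\rho)-\frac{\id}{d}}^2
\le\frac1{K-1}+\frac{K^2}{(K-1)^2}-1
=\frac{3K-2}{(K-1)^2}.
\]
Since $\trnorm{\rho-\id/d}\le2$ and $K\ge4$, the triangle inequality yields
\[
\trnorm{R(\rho)-\frac{\id}{d}}
\le\frac{2+\sqrt{3K}}{K}
\le\frac{1+\sqrt3}{\sqrt K}
<\sqrt{\frac8K}<\epsilon .
\]

Finally, we bound the running time. Shoup's algorithm constructs $\F$ with
$\tOrder(n^4)$ bit operations, after which a multiplication costs
$\Order(n^2)$. The image of $t\mapsto t^2+t$ is a proper $\GF(2)$-subspace of
$\F$. We take $\theta$ to be the first basis vector outside it, which Gaussian
elimination finds in time $\Order(n^3)$. As $z^{-1}=z^{d-2}$ for $z\ne0$, and
$\sqrt z=z^{d/2}$, evaluating equation~\eqref{eqn-scheme} takes $\Order(n)$
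multiplications. The total is $\tOrder(n^4)$.
\end{proof}

\section{Comparison with the small-bias proof}
\label{sec-comparison}

The proof in Ref.~\cite{DN} shares with ours inequality~\eqref{eqn-cs} and the
appeal to Shoup's algorithm. In addition, it
\begin{enumerate}
\item expands the state in the Pauli basis, identifies the eigenvalues of
$R_S$ with character sums over $S$, and applies the Parseval identity;
\item constructs a set of $4^r$ strings of length $rs$, and bounds its
character sums by $(s-1)/2^r$ by counting roots of polynomials over $\GF(2^r)$;
\item solves for $r$ and $s$ in terms of $n$ and $\epsilon$.
\end{enumerate}
Here, the first step is replaced by the term-by-term comparison in
Proposition~\ref{prop-overlap}, and the second by counting points on lines.
No character sum is estimated. The third step disappears: the field is always
$\GF(2^n)$, and $\epsilon$ determines only the number of bits in $c$.

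The present proof also gives the constant $16$ after rounding, which the
estimates in Ref.~\cite{DN} narrowly miss for some parameters. For example,
take $\epsilon=1$ and odd $n\ge11$. The conditions $4^r\le16d$ and $rs\ge2n$
force $4^r\le8d$ and $s\ge4$. The bound $(s-1)/2^r$ is then at least
$3/\sqrt{8d}$, whereas the argument there requires $1/\sqrt d$. This affects
only the constant in that proof.

\begin{thebibliography}{99}

\bibitem{AGHP}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
\emph{Random Structures and Algorithms}, 3(3):289--304, 1992.

\bibitem{AMTW}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf.
Private quantum channels.
In \emph{Proceedings of FOCS}, pages 547--553, 2000.

\bibitem{AS}
A.~Ambainis and A.~Smith.
Small pseudo-random families of matrices: Derandomizing approximate quantum
encryption.
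In \emph{Proceedings of APPROX-RANDOM}, pages 249--260, 2004.
arXiv:quant-ph/0404075.

\bibitem{Aubrun}
G.~Aubrun.
On almost randomizing channels with a short Kraus decomposition.
\emph{Communications in Mathematical Physics}, 288(3):1103--1116, 2009.

\bibitem{BR}
P.~O. Boykin and V.~Roychowdhury.
Optimal encryption of quantum bits.
\emph{Physical Review A}, 67:042317, 2003.

\bibitem{CRV}
J.~Cilleruelo, I.~Z. Ruzsa, and C.~Vinuesa.
Generalized Sidon sets.
\emph{Advances in Mathematics}, 225:2786--2807, 2010.

\bibitem{Denniston}
R.~H.~F. Denniston.
Some maximal arcs in finite projective planes.
\emph{Journal of Combinatorial Theory}, 6:317--319, 1969.

\bibitem{DN}
P.~A. Dickinson and A.~Nayak.
Approximate randomization of quantum states with fewer bits of key.
In \emph{Quantum Computing Back Action}, AIP Conference Proceedings, 2006.
arXiv:quant-ph/0611033.

\bibitem{HLSW}
P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter.
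Randomizing quantum states: Constructions and applications.
\emph{Communications in Mathematical Physics}, 250:371--391, 2004.

\bibitem{Nagy}
G.~P. Nagy.
Thin Sidon sets and the nonlinearity of vectorial Boolean functions.
arXiv:2212.05887, 2022.

\bibitem{Shoup}
V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields.
\emph{Mathematics of Computation}, 54:435--447, 1990.

\bibitem{TS}
M.~H. Temel and B.~\v{S}kori\'c.
Entropically secure encryption with faster key expansion.
arXiv:2201.00188, 2022.

\end{thebibliography}

\appendix

\section{Proofs of the two standard facts}
\label{sec-proofs}

For equation~\eqref{eqn-pad}, observe that averaging over conjugation by
$\id$ and $\Z$ on each qubit replaces $\rho$ with its diagonal part. Summing
over conjugation by the $d$ patterns of bit flips then moves every diagonal
entry to every diagonal position exactly once. The result is
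$(\Tr\rho)\,\id=\id$. Hence $\frac1d\sum_p\rho_p=\id$.

For inequality~\eqref{eqn-cs}, let $\mu_1,\ldots,\mu_d$ be the eigenvalues of
$\rho$. They sum to $1$, so by the Cauchy--Schwarz inequality,
\[
\Big(\sum_j|\mu_j-1/d|\Big)^2\le d\sum_j(\mu_j-1/d)^2=d\sum_j\mu_j^2-1 .
\]

\end{document}
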